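# Optimal Adaptation to Unknown Noise Dependence in Multi-view Tensor Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tucker personalized subspace PCA (TPS-PCA) estimates the subspace shared by $K$ tensors after compressing each of them to a few fibers along the aligned mode. We ask what the discarded fibers are worth when the noise in each view has an arbitrary unknown covariance along that mode. Let $n$ be the length of the aligned mode and $N$ the number of fibers in the smallest view. We compare estimators with an oracle that knows all the covariances. For Gaussian noise, $K=o(n)$ and sufficiently strong signals, we prove that the minimax risk ratio is asymptotically $N/(N-n)_+$, whatever the number of views. This value is attained by a matrix-weighted version of TPS-PCA whose weights solve a concave program. No sparsity, stationarity or conditioning assumption is placed on the covariances. In contrast, every estimator based on the compressed data alone has an infinite ratio.

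## 1 Introduction

Tensor data are often recorded from several views at once, with the views aligned along one common mode. Qin, Li, Kong and Zhou (2026) split the signal of each view into a shared and a private part, and estimate the shared subspace by TPS-PCA. A view with $n$ subjects and $N$ entries per subject consists of $N$ fibers of length $n$. Their method projects each tensor onto its estimated Tucker loadings, which keeps a bounded number of combinations of these fibers and drops the rest. With i.i.d. Gaussian noise of known variance and exact loadings, nothing is lost.

Two of their examples, both aligned in time, suggest a different noise model. In a financial panel, returns are nearly serially uncorrelated, while firm characteristics are persistent. In activity recognition, different sensors may be reliable during different periods. Each view is then accurate in its own directions of $\mathbb R^n$, and the dropped fibers are the evidence about those directions. This raises a question: *how closely can the discarded fibers bring us to an oracle that knows the noise covariance of every view?*

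The separation of shared and private variation goes back to JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018). Three gaps in the literature bear on our question.

First, the optimality theory that we know of assumes i.i.d. noise within each view. This includes the bounds of Yang and Ma (2025) and Qin et al. (2026), and the two-view rate of Song, Yang and Ma (2026). The closest work is HeteroJIVE (Li and Lyu, 2025), which allows one noise level per view and uses one scalar weight per view.

Second, work on more general noise mostly treats a single matrix or tensor. It assumes a diagonal or sparse covariance (Zhang, Cai and Wu, 2022; Zhao and Chen, 2026), uses a separate noise sample (Gavish, Leeb and Romanov, 2023), or shows that serial correlation can be tolerated (Chang et al., 2026).

Third, combining estimates with estimated precisions is the classical common-mean problem (Graybill and Deal, 1959; Loh, 1991). With one covariance of dimension $n$ estimated from $n/\gamma$ samples, the loss factor $1/(1-\gamma)$ is well known (Reed, Mallett and Brennan, 1974). With several estimated covariances, the general bounds known to us rest on the Kantorovich inequality (Kurata and Kariya, 1996). Here that inequality gives $(1+\gamma)^2/(1-\gamma)^2$, which is not the optimal constant.

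### 1.1 Contributions

First, we determine the exact price of not knowing the covariances. If $n/N\to\gamma$, it is $1/(1-\gamma)$ for $\gamma<1$ and infinite otherwise (Corollary 1). Adaptation is therefore free for tensors with $N\gg n$, but a single short view makes it impossible.

Second, we give a polynomial-time estimator that attains this price from the same warm starts as TPS-PCA (Theorem 1). Its main ingredient is a sharp bound for least squares with many estimated covariance blocks, valid for every design matrix (Theorem 2).

Third, we show that both the discarded fibers and the tensor structure are needed. Without the fibers the price is infinite (Corollary 2). Without the structure, consistency fails at signal strengths where our estimator already matches the oracle (Proposition 2).

### 1.2 Organization and Notations

Section 2 states the model, Section 3 the estimator and Section 4 the theory. Section 5 discusses limitations. All proofs are in the appendix.

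We write $\|M\|$ for the operator norm and $M^+$ for the pseudo-inverse. For a projector $P$, let $P^\perp=I-P$. For $V$ with orthonormal columns, $V_\perp$ is an orthonormal complement. We identify a matrix $B$ with its vectorization, so that $A\otimes S$ has quadratic form $\operatorname{tr}(AB^\top SB)$. A matrix is $O(x)$ if its operator norm is at most $Cx$. Constants $c,C>0$ depend only on $\theta,\kappa,c_0$ below and on the bounds in Assumption 4. They never depend on the covariances.

## 2 Problem Formulation

For $k\in[K]$ we observe
$$
\mathcal X^{(k)}=\mathcal C^{(k)}\times_1U_1^{(k)}\cdots\times_{L_k}U_{L_k}^{(k)}\times_{L_k+1}[V,W_k]+\mathcal Z^{(k)}\times_{L_k+1}\Sigma_k^{1/2}. \tag{1}
$$
The loadings $U_j^{(k)}\in\mathbb R^{p_j^{(k)}\times r_j^{(k)}}$ and $[V,W_k]\in\mathbb R^{n\times r_k}$ have orthonormal columns. The shared basis $V$ has $s\ge1$ columns. The signal is that of Qin et al. (2026), and $\Sigma_k\propto I_n$ gives their Gaussian model. Unfolding along the aligned mode gives
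$$
X_k=T_k+\Sigma_k^{1/2}Z_k\in\mathbb R^{n\times N_k},\qquad N_k=\prod_{j}p_j^{(k)} .
$$
Put $N=\min_kN_k$, $m_k=N_k-r_k$ and $\bar r=\max_kr_k$.

Let $P_k$ project onto $\operatorname{span}[V,W_k]$, and define
$$
\Omega_k=(P_k^\perp\Sigma_kP_k^\perp)^+,\qquad H_k=\{V^\top(T_kT_k^\top)^+V\}^{-1},\qquad \mathcal I=\sum_{k=1}^K H_k\otimes V_\perp^\top\Omega_kV_\perp .
$$
The matrix $\Omega_k$ is the precision of view $k$ outside its own signal space, and $H_k$ is the strength of its shared signal. We will see that $\mathcal I$ is the efficient information for $\operatorname{span}(V)$. The oracle risk, its effective dimension and the relative loss are
$$
R^*=2\operatorname{tr}\mathcal I^{-1},\qquad d_{\rm eff}=\frac{\operatorname{tr}\mathcal I^{-1}}{\|\mathcal I^{-1}\|}\in[1,sn],\qquad \ell(\hat V)=\frac{\|\hat V\hat V^\top-VV^\top\|_F^2}{R^*}.
$$
Our task is to make $\ell(\hat V)$ small uniformly over the unknown $\Sigma_k$.

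## 3 Methodology

TPS-PCA averages local projection matrices. We replace these by estimates of $\Omega_k$ computed from all the fibers, and then correct their weights. If a step below is undefined, the algorithm returns the pilot $\tilde V$.

**Algorithm 1 (fiber-weighted TPS-PCA).** The inputs are the tensors, their ranks and warm starts $\hat U_j^{(k)}$ for $j\le L_k$.

1. *Local fits.* Let $\hat U^{(k)}_{L_k+1}$ be the leading $r_k$ left singular vectors of $X_k(\bigotimes_{j\le L_k}\hat U_j^{(k)})$. For each $j\le L_k$, multiply $\mathcal X^{(k)}$ by $(\hat U_l^{(k)})^\top$ along every mode $l\ne j$, and let $\check U_j^{(k)}$ be the leading $r_j^{(k)}$ left singular vectors of the mode-$j$ unfolding. Put $\check U_k=\bigotimes_j\check U_j^{(k)}$. Let $\hat T_k$ be the best rank-$r_k$ approximation of $X_k\check U_k\check U_k^\top$, with column projector $\hat P_k$.

2. *Pilot.* Let $\tilde V$ be the leading $s$ eigenvectors of $\sum_k\hat P_k$, and set
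$$
\hat H_k=\{\tilde V^\top(\hat T_k\hat T_k^\top)^+\tilde V\}^{-1},\qquad \hat\Omega_k=m_k(\hat P_k^\perp X_kX_k^\top\hat P_k^\perp)^+ .
$$

3. *Weights.* Let the positive definite $s\times s$ matrices $\hat A_k$ maximize the concave function
$$
\sum_k\big\{(N_k-n)\log\det A_k-m_k\operatorname{tr}(\hat H_k^{-1}A_k)\big\}+\log\det\Big(\sum_kA_k\otimes\tilde V_\perp^\top\hat\Omega_k\tilde V_\perp\Big). \tag{2}
$$

4. *Shared subspace.* Return an orthonormal basis $\hat V$ for the column space of the solution of
$$
\min_{B\in\mathbb R^{n\times s}:\ \tilde V^\top B=I_s}\ \sum_k\operatorname{tr}(\hat A_kB^\top\hat\Omega_kB). \tag{3}
$$

Step 1 is one sweep of higher-order orthogonal iteration, and Step 4 is a linear system. To understand Step 3, take $s=1$. Its first-order condition is
$$
\hat A_k=\hat H_k\,\frac{N_k-n+\mathrm{lev}_k}{m_k},
$$
where $\mathrm{lev}_k\in[0,n-r_k]$ is the total leverage of view $k$ in (3). Informally, an inverse sample covariance overstates the precision of a view that contributes little to the fit. It does not overstate the precision of a view that determines the fit, so no common rescaling can correct both. Related leverage corrections of inversion bias appear in randomized sketching (Dereziński et al., 2021; Niu et al., 2025).

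## 4 Theory

**Assumption 1 (Dependent Gaussian noise).** The entries of $Z_1,\dots,Z_K$ are independent standard normal variables, and $0\prec\Sigma_k\preceq I_n$.

**Assumption 2 (Warm starts).** For all $k$ and $j\le L_k$, $\|\sin\Theta(\hat U_j^{(k)},U_j^{(k)})\|\le1/2$. The warm starts may depend on the data.

**Assumption 3 (Misalignment).** $\|K^{-1}\sum_kW_kW_k^\top\|\le1-\theta$ for a constant $\theta>0$.

**Assumption 4 (Dimensions and signal).** The orders $L_k$, the ranks and the ratios $p_j^{(k)}/n$ are bounded, and $2\le K\le n$. Each $T_k$ has rank $r_k$, with nonzero singular values in $[\lambda,\kappa\lambda]$, where $\lambda=\sqrt n\,\sigma$.

Assumptions 2–4 follow Qin et al. (2026), with the bounded condition number of their minimax class and the added restriction $K\le n$. Our $\sigma$ is their $\sigma_{\min}$. The bound $\Sigma_k\preceq I_n$ only fixes the scale. Algorithm 1 is invariant under rescaling any view, so the views may have arbitrarily different signal-to-noise ratios.

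### 4.1 Attaining the Oracle Risk

We first record that $R^*$ is the correct benchmark.

**Proposition 1 (Oracle bound).** Fix a parameter satisfying Assumptions 1, 3 and 4, and multiply the noise by $\epsilon$. Even if all $\Sigma_k$ are known, on every neighborhood of $(T_k)_k$ in model (1),
$$
\liminf_{\epsilon\to0}\ \inf_{\hat V}\ \sup\ \epsilon^{-2}\,\mathbb E\|\hat V\hat V^\top-VV^\top\|_F^2\ \ge R^* .
$$

**Theorem 1 (Upper bound).** Let Assumptions 1–4 hold, let $N\ge(1+c_0)n$ for a constant $c_0>0$, and let $n$ and $\sigma$ exceed a large constant. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le e^{-cn}$ such that Algorithm 1 satisfies
$$
\big\{\mathbb E[\ell(\hat V)\mathbf 1_{\mathcal G}]\big\}^{1/2}\le\sqrt{\frac N{N-n}}+C\sqrt{\frac Kn}+C\sqrt{\frac{Kn}{\sigma^2d_{\rm eff}}}. \tag{4}
$$
Moreover:

(a) Assumption 2 can be dropped if the $\check U_j^{(k)}$ are taken from a least-squares Tucker fit.

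(b) If the $\Sigma_k$ are known, use $\hat\Omega_k=(\hat P_k^\perp\Sigma_k\hat P_k^\perp)^+$ and $\hat A_k=\hat H_k$. Then (4) holds for every $N$, with its first two terms replaced by $1$.

**Remark 1 (Rate comparison).** Since $\Omega_k\succeq P_k^\perp$, we have $\mathcal I\succeq\theta K\lambda^2I$. Hence (4) always implies the rate $1/(K\sigma^2)+1/\sigma^4$ of Qin et al. (2026), and it can be much smaller. For fixed $K$ and $H_k=\lambda^2I_s$, fact (F1) of Appendix C gives
$$
R^*=2s\lambda^{-2}\Big\{\operatorname{tr}\Big(\sum_k\Sigma_k^{-1}\Big)^{-1}+O(1)\Big\}.
$$
Suppose that one of two white-noise views is replaced by AR(1) noise with coefficient $\phi$, all variances being equal. As $n\to\infty$, this multiplies $R^*$ by $\sqrt{1-\phi^2}$. Serial dependence can thus help by an arbitrarily large factor.

The first term of (4) comes from the following result on linear models. Let $G_k\in\mathbb R^{n\times m_k}$ be independent with i.i.d. $N(0,1/m_k)$ entries, and put $S_k=G_kG_k^\top$. For a matrix $J$ with $Ksn$ rows and positive definite $A=(A_k)_k$, define
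$$
\Psi_A=\bigoplus_kA_k\otimes S_k^{-1},\qquad L_A=(J^\top\Psi_AJ)^{-1}J^\top\Psi_A,
$$
$$
\Phi(A)=\sum_k\{(m_k-n)\log\det A_k-m_k\operatorname{tr}A_k\}+\log\det(J^\top\Psi_AJ). \tag{5}
$$

**Theorem 2 (Least squares with estimated covariance blocks).** Suppose that $\gamma=\max_kn/m_k\le1-c_0$, that $K\le n$, and that $n$ is large. Let $J$ be deterministic with orthonormal columns, and let $A^\circ$ maximize $\Phi$. Then
$$
\big\|\mathbb E\,L_{A^\circ}L_{A^\circ}^\top\big\|\le\frac1{1-\gamma}+C\sqrt{\frac Kn}.
$$

After whitening, ideal generalized least squares has covariance $I$, and $\mathbb EL_{A^\circ}L_{A^\circ}^\top$ is the covariance of its feasible version. Thus estimating $K$ covariances costs asymptotically no more than the worst case for one. With $s=1$, this covers the high-dimensional common-mean problem.

### 4.2 Minimax Optimality

In this subsection let $\theta\le1/3$ and $\kappa\ge3$. Fix the shapes, the ranks and $\sigma$. For an integer $d\ge1$, let $\Theta(d)$ contain all signals and covariances that satisfy Assumptions 1, 3 and 4 and have $d_{\rm eff}\ge d$. The class $\Theta(1)$ places no further restriction on the covariances.

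**Theorem 3 (Lower bound).** Let $q=n-2\bar r-d\ge1$. For every $\sigma>0$, even if the loadings $U_j^{(k)}$ are known,
$$
\inf_{\hat V}\sup_{\Theta(d)}\mathbb E\,\ell(\hat V)\ \ge\
\begin{cases}\dfrac{N-2}{N-q-2},&N>q+2,\\[2mm] \infty,&N\le q+2.\end{cases}
$$

The proof embeds a random-design regression, whose minimax risk is classical (see Mourtada, 2022), in the smallest view. To match Theorem 1 we truncate the relative loss at $n$, since $R^*$ can be much smaller than $\mathbb P(\mathcal G^c)$.

**Corollary 1 (Exact price of adaptation).** Let $n\to\infty$ with $n/N\to\gamma\in[0,\infty]$, $K=o(n)$, $d=o(n)$ and $\sigma^2d/(Kn)\to\infty$. Then
$$
\inf_{\hat V}\sup_{\Theta(d)}\mathbb E[\ell(\hat V)\wedge n]\ \longrightarrow\ \begin{cases}1/(1-\gamma),&\gamma<1,\\ \infty,&\gamma\ge1.\end{cases}
$$

**Remark 2 (Scope).** If $\sigma^2\gg Kn$, we may take $d=1$, and the result is uniform over all covariances. If only $\sigma^2\gg K$, we may take $d=\lceil n\sqrt K/\sigma\rceil$. The latter condition is just beyond the condition $\sigma^2\gtrsim K$ under which Qin et al. (2026) obtain rate optimality for white noise. For the shape of their activity data aligned in time, $N/(N-n)_+\approx1.005$. For their full financial panel it is about $1.58$ along firms and infinite along time.

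**Corollary 2 (The discarded fibers are necessary).** Suppose that $q\ge1$ and $\min_k\prod_jr_j^{(k)}\le q+2$. Every estimator that depends only on the projected matrices $X_k\bigotimes_jU_j^{(k)}$ has $\sup_{\Theta(d)}\mathbb E\,\ell=\infty$.

This covers TPS-PCA and the TP-PCA baseline of Qin et al. (2026) with exact loadings, and all reweightings computed from the projected data. The last result uses the familiar fact that weak factors can be absorbed into an unknown noise covariance.

**Proposition 2 (The tensor structure is necessary).** Let all $N_k=N\ge n$, and let the row spaces of the $T_k$ be unrestricted. If $\sigma^2\le N/(8n)$ and $n$ is large, then
$$
\inf_{\hat V}\sup\mathbb E\|\hat V\hat V^\top-VV^\top\|_F^2\ge s/2-4sKe^{-cN},
$$
even when $I/2\preceq\Sigma_k\preceq I$.

For such covariances $d_{\rm eff}\asymp n$. Consider matrix-valued views with both sides of order $n$, and let $K\ll\sigma^2\ll n$. Algorithm 1, including its version without warm starts, then attains the oracle risk with constant $1$. In the vectorized model no estimator is consistent.

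## 5 Discussion

The fibers that TPS-PCA discards determine how well one can adapt to dependence along the aligned mode. The price depends only on the shape of the smallest view.

The results have limits. We assume Gaussian noise that is independent across views and i.i.d. across the fibers of a view. The upper bound does not describe the window $N-n=o(n)$, and we do not claim that the last term of (4) is sharp. We treat only the shared subspace and report no numerical experiments.

## Appendix A. Proof of the Theoretical Results

**The linearized model.** Write $T_k=F_kQ_k^\top$ with $Q_k^\top Q_k=I_{r_k}$, and put $c_k=F_k^+V$. Then $F_kc_k=V$, $H_k=(c_k^\top c_k)^{-1}$ and $\lambda^2I\preceq H_k\preceq\kappa^2\lambda^2I$. For $\beta=(\Delta,\Gamma_1,\dots,\Gamma_K)$, where $\Delta\in\mathbb R^{n\times s}$, $V^\top\Delta=0$ and $\Gamma_k\in\mathbb R^{r_k\times s}$, define
$$
(J\beta)_k=\Sigma_k^{-1/2}(\Delta-F_k\Gamma_k)H_k^{1/2}.
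$$
Assumption 3 gives $\sum_k\|\Delta-F_k\Gamma_k\|_F^2\ge\theta K\|\Delta\|_F^2$. Also $\lambda\|\Gamma_k\|_F\le\|\Delta\|_F+\|\Delta-F_k\Gamma_k\|_F$. Since $\Sigma_k\preceq I$,
$$
\|J\beta\|^2\ge c\lambda^2\sum_k\big(\|\Delta\|_F^2+\lambda^2\|\Gamma_k\|_F^2\big). \tag{6}
$$
We give the parameter space the norm $\|J\beta\|$, so that $J$ is an isometry. Let $\mathcal D\beta=V_\perp^\top\Delta$. By (F1), minimizing $\|J\beta\|^2$ over the $\Gamma_k$ leaves the quadratic form $\mathcal I$. The Schur complement formula then gives $\mathcal D\mathcal D^\top=\mathcal I^{-1}$.

**Block notation.** Put $\mathbf S=\bigoplus_kI_s\otimes S_k$ and $\gamma_k=n/m_k$. For $s\times s$ matrices $B_k$, write $[B]=\bigoplus_kB_k\otimes I_n$, which commutes with $\mathbf S$. For an operator $M$ on this space, let $M_{kk}^{ab}$, $a,b\le s$, be the $n\times n$ sub-blocks of its $k$th diagonal block. Define
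$$
\tau_k(M)=m_k^{-1}\big(\operatorname{tr}M_{kk}^{ab}\big)_{a,b}.
$$
This map preserves the semidefinite order. It also satisfies
$$
\tau_k(I)=\gamma_kI,\qquad\|\tau_k(M)\|\le\gamma_k\|M\|,\qquad\tau_k([B]M[B'])=B_k\tau_k(M)B_k',
$$
and $\tau_k(\mathbf SM)=\tau_k(\mathbf S^{1/2}M\mathbf S^{1/2})$. With $\gamma=\max_k\gamma_k$, let
$$
\mathcal B=\{A:(1-\gamma)I\preceq A_k\preceq I\text{ for all }k\},\qquad\Xi=\max_k(\|S_k\|+\|S_k^{-1}\|).
$$

### A.1 Proof of Proposition 1

Keep $Q_k$ fixed and put $F_k(\beta)=F_k+(\Delta-F_k\Gamma_k)(c_k+\Gamma_k)^+$. For small $\beta$ we have $F_k(\beta)(c_k+\Gamma_k)=V+\Delta$. This is therefore a smooth submodel with shared subspace $\operatorname{span}(V+\Delta)$.

Since $c_k^+(c_k^+)^\top=H_k$, its Fisher information at zero is $\epsilon^{-2}\|J\beta\|^2$. The derivative of the shared projector is $\Delta V^\top+V\Delta^\top$, with squared norm $2\|\mathcal D\beta\|_F^2$. Now apply (F5). ∎

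### A.2 Proof of Theorem 1

Let $\eta=1/\sigma$, and define
$$
S_k=m_k^{-1}Z_k(I-Q_kQ_k^\top)Z_k^\top,\qquad e_k=Z_kQ_kc_kH_k^{1/2}.
$$
The $S_k$ have the law in Theorem 2. The columns of $c_kH_k^{1/2}$ are orthonormal, so $e=(e_k)_k$ is standard Gaussian and independent of the $S_k$. Put $\beta^\circ=L_{A^\circ}e$ and $\varrho=e-J\beta^\circ$.

Let $\mathcal G$ be the event that Lemma 1 holds, $\Xi\le C$, and $\max_k\|\varrho_k\|_F^2\le Cn$. Given the $S_k$ with $\Xi\le C$, each $\varrho_k$ is a centered Gaussian vector in $\mathbb R^{sn}$ with bounded covariance. Together with (F2), this gives $\mathbb P(\mathcal G^c)\le e^{-cn}$. We work on $\mathcal G$.

***Step 1: an exact regression form.*** Let $\hat Q_k$ be an orthonormal basis of the row space of $\hat T_k$, so that $\hat T_k=X_k\hat Q_k\hat Q_k^\top$. Define
$$
D_k=\hat Q_k(Q_k^\top\hat Q_k)^{-1}-Q_k,\qquad\bar Z_k=Z_k(Q_k+D_k),\qquad\bar F_k=F_k+\Sigma_k^{1/2}\bar Z_k .
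$$
By Lemma 1 and (F4), the inverse exists and $\|D_k\|\le C\eta$. Since $Q_k^\top D_k=0$, we have $\bar F_k=X_k(Q_k+D_k)$, whose column projector is $\hat P_k$. Moreover,
$$
X_k-\bar F_kQ_k^\top=\Sigma_k^{1/2}Z_k(I-Q_kQ_k^\top-D_kQ_k^\top).
$$
It follows that
$$
\hat\Omega_k=(\hat P_k^\perp\Sigma_k^{1/2}\bar S_k\Sigma_k^{1/2}\hat P_k^\perp)^+,\qquad\bar S_k=S_k+m_k^{-1}Z_kD_kD_k^\top Z_k^\top .
$$
The signal has cancelled exactly. This is why no lower bound on $\Sigma_k$ is needed.

Let $M=\tilde V^\top V$. By (F4) and Assumption 3, $\|\tilde V\tilde V^\top-VV^\top\|\le C\eta$, so $M$ is well conditioned. The feasible $B$ in (3) correspond bijectively to the $\Delta$ with $V^\top\Delta=0$, through
$$
BM=V(I+\alpha)+\Delta,\qquad\alpha=-M^{-1}\tilde V^\top\Delta .
$$
Put $\bar H_k=(M^\top\hat H_k^{-1}M)^{-1}$, and write each weight as $M\bar H_k^{1/2}A_k\bar H_k^{1/2}M^\top$. Apply (F1) to $BM$ and $\bar F_k$, writing the regression coefficient as $c_k(I+\alpha)+\Gamma_k$. The objective in (3) becomes
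$$
\min_\Gamma\ (\bar J\beta-\bar e)^\top\bar\Psi_A(\bar J\beta-\bar e),
$$
where
$$
(\bar J\beta)_k=\{\Sigma_k^{-1/2}(\Delta-F_k\Gamma_k)-\bar Z_k(c_k\alpha+\Gamma_k)\}\bar H_k^{1/2},\qquad\bar e_k=\bar Z_kc_k\bar H_k^{1/2}.
$$
Bars on $\Psi$, $L$, $\Phi$ and the projector $\Pi_A$ of Lemma 2 mean that $(J,S_k)$ is replaced by $(\bar J,\bar S_k)$.

In $\bar J^\top\bar\Psi_A\bar J$, the block for $\Gamma_k$ has determinant proportional to $(\det A_k)^{r_k}$. The Schur complement of these blocks is the matrix in (2), up to a change of basis that does not involve $A$. Since $N_k-n=m_k-n+r_k$, the function (2) equals $\bar\Phi(A)$ plus a constant. The algorithm therefore computes $\bar\beta=\bar L_{\bar A}\bar e$, where $\bar A$ maximizes $\bar\Phi$.

***Step 2: perturbation of the design.*** By (F4),
$$
\|\hat T_k^+\tilde VM-T_k^+V\|\le C\eta/\lambda,\qquad\text{hence}\qquad\|\bar H_k^{1/2}-H_k^{1/2}\|\le C\eta\lambda .
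$$
Lemma 1 gives $\|\bar Z_k\|\le C\sqrt n$ and $\|Z_kD_k\|\le C\eta\sqrt n$. Also $\|\alpha\|_F\le C\eta\|\Delta\|_F$. By (6),
$$
\sum_k\|\bar Z_k(c_k\alpha+\Gamma_k)\bar H_k^{1/2}\|_F^2\le Cn\sum_k(\|\Delta\|_F^2+\lambda^2\|\Gamma_k\|_F^2)\le C\eta^2\|J\beta\|^2 .
$$
Consequently,
$$
\|\bar J-J\|\le C\eta,\qquad\|\bar S_k-S_k\|\le C\eta^2,\qquad\|\bar e-e\|\le C\eta\sqrt{Kn},\qquad\|e\|\le C\sqrt{Kn}.
$$
In particular $\bar J$ has full column rank, and the algorithm is well defined. The matrices $J,\bar J,\Psi_A,\bar\Psi_A$ have all singular values in $[c,C]$ for $A\in\mathcal B$. Hence $\|\bar L_A-L_A\|+\|\bar\Pi_A-\Pi_A\|\le C\eta$ uniformly on $\mathcal B$.

***Step 3: perturbation of the weights.*** Since $\nabla\Phi(A^\circ)=0$, Lemma 2(a) gives $\|\nabla_k\bar\Phi(A^\circ)\|_F\le Cn\eta$. Lemma 2(b), applied to $\bar\Phi$, gives $\sum_k\|\bar A_k-A_k^\circ\|_F^2\le CK\eta^2$. By Lemma 2(c),
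$$
\|L_{\bar A}e-\beta^\circ\|^2\le C\sum_k\|\bar A_k-A_k^\circ\|^2\|\varrho_k\|_F^2\le C\eta^2Kn .
$$
Combining this with Step 2, we obtain $\|\bar\beta-\beta^\circ\|\le C\eta\sqrt{Kn}$.

***Step 4: conclusion.*** The fitted $\Delta$ satisfies $\|\Delta\|_F\le\|\mathcal D\|\|\bar\beta\|\le C\eta$, so $\|\alpha\|\le C\eta^2$. Bounding the sines of the principal angles by their tangents gives
$$
\|\hat V\hat V^\top-VV^\top\|_F\le\sqrt2\,\|\Delta(I+\alpha)^{-1}\|_F\le\sqrt2(1+C\eta^2)\Big\{\|\mathcal D\beta^\circ\|_F+C\eta\sqrt{Kn\|\mathcal I^{-1}\|}\Big\}.
$$
By independence and Theorem 2, with $\gamma=n/N+O(1/n)$,
$$
\mathbb E\|\mathcal D\beta^\circ\|_F^2=\operatorname{tr}\{\mathcal D\,\mathbb E(L_{A^\circ}L_{A^\circ}^\top)\mathcal D^\top\}\le\Big(\frac N{N-n}+C\sqrt{\frac Kn}\Big)\operatorname{tr}\mathcal I^{-1}.
$$
Minkowski's inequality gives (4). The factor $1+C\eta^2$ is absorbed in the last term because $d_{\rm eff}\le sn$.

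Part (a) holds because Lemma 1 also covers the least-squares fit. For (b), repeat the proof with $\bar S_k=S_k=I$ and $\bar A_k=A^\circ_k=I$. Step 3 is then unnecessary, and $L_{A^\circ}=J^\top$. ∎

### A.3 Proof of Theorem 2

We use Gaussian integration by parts and the Poincaré inequality, in the manner of Pastur and Shcherbina (2011). The fixed-point equation below is a matrix-valued analogue of that in Benaych-Georges and Couillet (2016). We choose the weights so that its solution is the identity.

Every fixed moment of $\Xi$ is bounded. Indeed, (F2) gives $\mathbb P(\Xi>C)\le e^{-cn}$. Also, each fixed moment of $\sum_k(\operatorname{tr}S_k+\operatorname{tr}S_k^{-1})$ is polynomial in $n$, because the diagonal entries of $S_k^{-1}$ have the law $m_k/\chi^2_{m_k-n+1}$. The Cauchy–Schwarz inequality proves the claim. The functions differentiated below are smooth outside an algebraic set of codimension at least two, and they and their gradients are bounded by polynomials in $\Xi$. Thus (F6) applies.

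Let $\mathcal K=\operatorname{range}(J)^\perp$, with projector $\Pi$. Put
$$
A_k^*=I-\tau_k(\Pi),\qquad\omega_k=(A_k^*)^{-1},\qquad\delta=\sqrt K/n .
$$
Then $A^*\in\mathcal B$ and $\Psi_{A^*}^{-1}=[\omega]\mathbf S$. Fix a unit vector $x=Jy$ and $t\in[0,1]$. Let $\Pi'$ be either $\Pi$ or $\Pi+xx^\top$, and define
$$
R=\{\Pi'([\omega]\mathbf S+tI)\Pi'\}^+,\qquad w_k=\omega_k-\omega_k\tau_k(\mathbf SR)\omega_k .
$$
Write $\bar R=\mathbb ER$ and $\bar w_k=\mathbb Ew_k$. We have $\|R\|\le\Xi$ and $0\preceq\Psi_{A^*}^{-1/2}R\Psi_{A^*}^{-1/2}\preceq I$. Hence $(1-\gamma)\omega_k\preceq w_k\preceq\omega_k$.

***Step 1: concentration.*** If a function $f$ has differential $\operatorname{tr}(Y\,d\mathbf S)$, the Poincaré inequality gives
$$
\operatorname{Var}f\le Cn^{-1}\,\mathbb E[\Xi\|Y\|_F^2]. \tag{7}
$$
An entry of $m_k\tau_k(\mathbf SR)$ is $\operatorname{tr}(E\mathbf SR)$ for a fixed $E$ with $\|E\|_F^2=n$. For it, $Y=RE-RE\mathbf SR[\omega]$, so $\|Y\|_F^2\le Cn\Xi^6$. Therefore
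$$
\mathbb E\|w_k-\bar w_k\|_F^2\le C/m_k^2,\qquad\mathbb E\max_k\|w_k-\bar w_k\|^2\le C\delta^2. \tag{8}
$$

***Step 2: integration by parts.*** The $k$th block row of $[\omega]\mathbf SR$ is $(\omega_k\otimes G_kG_k^\top)R_{k\cdot}$. Integrate by parts in the leftmost $G_k$. With $G'$ an independent copy of $G_k$, the expectation of this row equals that of
$$
\big\{\omega_k\otimes G'G'^\top-(\omega_k\otimes G'G_k^\top)R_{kk}\big(\omega_k\otimes(G_kG'^\top+G'G_k^\top)\big)\big\}R_{k\cdot}.
$$
For fixed conformable $Y$, we have $\mathbb E\,G'YG'^\top=m_k^{-1}\operatorname{tr}(Y)I_n$ and $\mathbb E\,G'YG'=m_k^{-1}Y^\top$. Averaging the braces over $G'$ thus gives
$$
w_k\otimes I_n-m_k^{-1}\sum_{a,b}\omega_kE_{ab}\omega_k\otimes(R_{kk}^{ab})^\top S_k,
$$
where $E_{ab}$ are the $s\times s$ matrix units. The second term has norm at most $C\Xi^2/n$. By (8),
$$
\mathbb E([\omega]\mathbf SR)=[\bar w]\bar R+O(\delta). \tag{9}
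$$
Apply $\tau_k$ to (9), and use $w_kA_k^*=I-\omega_k\tau_k(\mathbf SR)$. This gives the first relation below. Inserting (9) into $\Pi'([\omega]\mathbf S+tI)R=\Pi'$ gives the second:
$$
\bar w_k^{-1}=I-\tau_k(\Pi)+\tau_k(\bar R)+O(\gamma_k\delta),\qquad\bar R=\{\Pi'([\bar w]+tI)\Pi'\}^++O(\delta). \tag{10}
$$

***Step 3: stability.*** Let $a$ and $b$ be the smallest and largest eigenvalues among all the $\bar w_k$. Both lie in $[c,C]$. The pseudo-inverse in (10) lies between $\Pi'/(b+t)$ and $\Pi'/a$. Also $\|\tau_k(\Pi'-\Pi)\|\le1/n$ and $0\preceq\tau_k(\Pi')\preceq\gamma I$.

If $a<1$, then (10) gives $1/a-1\le\gamma(1/a-1)+C\delta$. If $b>1$, it gives
$$
1-\frac1b\le\gamma\Big(1-\frac1{b+t}\Big)+C\delta\le\gamma\Big(1-\frac1b+\frac t{b^2}\Big)+C\delta .
$$
In all cases,
$$
a\ge1-C\delta,\qquad b+t\le1+\frac t{1-\gamma}+C\delta. \tag{11}
$$

***Step 4: the variance at $A^*$.*** Let $u=L_{A^*}^\top y$. Then $u\in x+\mathcal K$ and $[\omega]\mathbf Su\perp\mathcal K$. Take $\Pi'=\Pi+xx^\top$, and define
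$$
\varphi(t)=\min_{v\in x+\mathcal K}v^\top([\omega]\mathbf S+tI)v=\frac1{x^\top Rx}.
$$
The minimizer at $t=0$ is $u$. Writing $v=u+h$ with $h\in\mathcal K$, we obtain
$$
\varphi(t)\ge\varphi(0)+t\|u\|^2+\min_h\{\Xi^{-1}\|h\|^2+2t\,u^\top h\}\ge\varphi(0)+t\|u\|^2-t^2\Xi\|u\|^2 . \tag{12}
$$
Jensen's inequality, (10) and (11) give $\mathbb E\varphi(0)\ge1-C\delta$.

Both $\varphi(t)$ and $1/\varphi(t)$ have differentials with a rank-one $Y$ whose norm is bounded by a polynomial in $\Xi$. By (7), their variances are at most $C/n$, and so is their absolute covariance. Hence $\mathbb E\varphi(t)\cdot x^\top\bar Rx\le1+C/n$. Then (10) and (11) yield
$$
\mathbb E\varphi(t)\le1+t/(1-\gamma)+C\delta .
$$
Take expectations in (12), use $\|u\|\le C\Xi^2$, and set $t=\sqrt\delta$. This gives
$$
\mathbb E\|L_{A^*}^\top y\|^2\le\frac1{1-\gamma}+C\sqrt\delta. \tag{13}
$$

***Step 5: the estimated weights.*** Now take $\Pi'=\Pi$ and $t=0$. Then $I-\Pi_{A^*}=\Psi_{A^*}^{-1/2}R\Psi_{A^*}^{-1/2}$, since both sides project onto $\Psi_{A^*}^{-1/2}\mathcal K$. Lemma 2(a) therefore reads
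$$
\nabla_k\Phi(A^*)=m_k(w_k-I).
$$
By (10) and (11), $\bar R=\Pi+O(\delta)$. The first relation in (10) then gives $\bar w_k=I+O(\gamma_k\delta)$. Together with (8), this shows that $\mathbb E\|\nabla_k\Phi(A^*)\|_F^2\le CK$. Lemma 2(b) gives
$$
\mathbb E\max_k\|A_k^\circ-A_k^*\|^2\le CK^2/n^2 .
$$
By Lemma 2(c),
$$
\|L_{A^\circ}L_{A^\circ}^\top-L_{A^*}L_{A^*}^\top\|\le C\Xi^6\max_k\|A_k^\circ-A_k^*\|,
$$
and the right side has expectation at most $CK/n$. Since $\sqrt\delta+K/n\le2\sqrt{K/n}$, the theorem follows from (13). ∎

### A.4 Proof of Theorem 3

Assume that $N_1=N$. In this proof all dimensions are fixed and $\epsilon\to0$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on every fixed parameter.

***Construction.*** Split $\mathbb R^n$ into three coordinate blocks, of sizes $2\bar r-1$, $d+1$ and $q$. In the first block choose an orthonormal $s$-frame $V_0$ and two subspaces of dimension $\bar r-s$, all mutually orthogonal. Place $W_k$ in one subspace for odd $k$ and in the other for even $k$. Assumption 3 then holds with $\theta=1/3$.

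Let $E$ embed the second block. Fix Tucker loadings and compatible $Q_k$. For $h\in\mathbb R^{(d+1)\times s}$ and $b\in\mathbb R^{(d+1)\times q}$, put
$$
V_h=V_0+\epsilon Eh/\lambda,\qquad T_k=\lambda[V_h,W_k]Q_k^\top .
$$
With $z=(z_1,z_2,z_3)$ standard Gaussian, let each noise fiber be distributed as
$$
\big(\epsilon^2z_1,\ \epsilon(z_2+bz_3),\ z_3/2\big)\ \text{ in view }1,\qquad\big(\epsilon^2z_1,\ z_2,\ \epsilon^2z_3\big)\ \text{ in the other views}.
$$

***Oracle risk.*** Consider $f(x)=\epsilon^2\sum_kx^\top\Omega_kx$ on $\operatorname{span}(V_h)^\perp$. By (F1), its $k$th term is the minimum, over $y\in x+\operatorname{span}[V_h,W_k]$, of
$$
\begin{cases}\epsilon^{-2}\|y_1\|^2+\|y_2-2\epsilon by_3\|^2+4\epsilon^2\|y_3\|^2,&k=1,\\ \epsilon^{-2}\|y_1\|^2+\epsilon^2\|y_2\|^2+\epsilon^{-2}\|y_3\|^2,&k\ge2.\end{cases}
$$
Suppose that $\|x\|=1$ and $f(x)=O(1)$. View 2 forces $x_3=O(\epsilon)$. Views 1 and 2 place $x_1$ within $O(\epsilon)$ of $\operatorname{span}V_0$, and $x\perp V_h$ then forces $x_1=O(\epsilon)$. In view 1 we have $y_2=x_2+O(\epsilon)$, so $f(x)\ge1-o(1)$.

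Conversely, projecting the second block onto $\operatorname{span}(V_h)^\perp$ gives a $(d+1)$-dimensional space on which $f(x)\le(1+o(1))\|x\|^2$. Every space of higher dimension contains a unit vector with $x_2=0$. By the Courant–Fischer theorem, $d+1$ eigenvalues of $f$ tend to $1$ and the rest diverge. Since $H_k\to\lambda^2I$, we obtain, with $j=s(d+1)$,
$$
R^*=(2j+o(1))\,\epsilon^2/\lambda^2,\qquad d_{\rm eff}\to j>d .
$$
Thus, for each $(h,b)$, the parameter lies in $\Theta(d)$ for small $\epsilon$.

***Reduction to regression.*** Given $\hat V$, put $\hat h=\lambda\epsilon^{-1}E^\top\hat V\hat V^\top V_0$. The same expression for the true projector is $h+o(1)$. Keeping only two off-diagonal blocks of the projector difference, we get, for every finite $B$ and uniformly in the data,
$$
\ell(\hat V)\wedge B\ge\big(j^{-1}\|\hat h-h\|_F^2\big)\wedge B-o(1).
$$
The rows in the first and third blocks have a law free of $(h,b)$. They reveal the standard Gaussian matrix $Z\in\mathbb R^{q\times N}$ formed by the $z_3$ of view 1. Let $Q_{k,s}$ be the first $s$ columns of $Q_k$, and put $Q=Q_{1,s}$. The remaining rows are
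$$
\epsilon(hQ^\top+bZ+\text{white noise})\ \text{ in view 1},\qquad\epsilon hQ_{k,s}^\top+\text{white noise}\ \text{ in view }k\ge2.
$$
Give $(h,b)$ independent $N(0,\nu^2)$ entries. Under the posterior, the rows of $h$ are independent Gaussian vectors with precision $\Lambda_\nu^{-1}+(K-1)\epsilon^2I$, where
$$
\Lambda_\nu^{-1}=\nu^{-2}I+Q^\top(I+\nu^2Z^\top Z)^{-1}Q .
$$
Apply (F7) and let $\epsilon\to0$. By dominated convergence, the $o(1)$ term and the prior mass outside $\Theta(d)$ make no contribution. Hence
$$
\sup_{\Theta(d)}\mathbb E[\ell(\hat V)\wedge B]\ge\mathbb E\Big[\Big(j^{-1}\sum_{i=1}^{d+1}g_i^\top\Lambda_\nu g_i\Big)\wedge B\Big], \tag{14}
$$
where the $g_i\sim N(0,I_s)$ are independent of each other and of $Z$.

***Evaluation.*** As $\nu\to\infty$, $\Lambda_\nu^{-1}$ decreases to $Q^\top\Pi_ZQ$, where $\Pi_Z$ projects onto $\ker Z$. Each diagonal entry of this limit has the $\mathrm{Beta}((N-q)/2,q/2)$ law if $N>q$, and is zero otherwise. The mean of its reciprocal is $(N-2)/(N-q-2)$ if $N>q+2$, and is infinite otherwise.

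In (14), let $B\to\infty$, use $(\Lambda_\nu)_{aa}\ge1/(\Lambda_\nu^{-1})_{aa}$, and let $\nu\to\infty$. Monotone convergence completes the proof. ∎

### A.5 Proofs of Corollaries 1 and 2

In Corollary 1, the upper bound for $\gamma<1$ follows from Theorem 1(a) and $\mathbb E[\ell\wedge n]\le\mathbb E[\ell\mathbf 1_{\mathcal G}]+ne^{-cn}$.

For the lower bound, fix $u>(1-\gamma)_+$. For each unit vector $v$, the form $v^\top\Pi_Zv$ has mean $(1-q/N)_+$ and variance tending to zero. Hence $\mathbb P(\|Q^\top\Pi_ZQ\|<u)\to1$. By (14) with $B=n$ and $\nu\to\infty$, the minimax value is at least
$$
\mathbb P(\|Q^\top\Pi_ZQ\|<u)\ \mathbb E\big[\{\chi_j^2/(ju)\}\wedge n\big].
$$
This tends to $1/u$, because $\mathbb E(\chi_j^2/j)^2\le3$. Now let $u$ decrease to $(1-\gamma)_+$.

For Corollary 2, the projected matrices follow model (1) with $p_j^{(k)}=r_j^{(k)}$ and the same $\mathcal I$. Apply Theorem 3 to that model. ∎

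### A.6 Proof of Proposition 2

Choose two mutually orthogonal candidates for $V$. Choose $W_k$ orthogonal to both, alternating as in A.4. Under either candidate, put
$$
T_k=2\lambda N^{-1/2}[V,W_k]Y_k^\top,\qquad\Sigma_k=I-4\lambda^2N^{-1}P_k\succeq I/2,
$$
with independent standard Gaussian $Y_k\in\mathbb R^{N\times r_k}$. In both cases the data have i.i.d. standard normal entries.

The two projectors are at squared distance $2s$, so the two losses of any estimate average at least $s/2$. By (F2), the singular values of all the $T_k$ lie in $[\lambda,3\lambda]$ except with probability $2Ke^{-cN}$. The loss is at most $2s$, and the claim follows. ∎

## Appendix B. Technical Lemmas

The first lemma is a one-sweep reconstruction bound of the kind studied by Luo et al. (2021).

**Lemma 1 (Local fits).** Let $n$ and $\sigma$ be large. With probability at least $1-e^{-cn}$, the following hold for all $k$.

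(i) $\|Z_kM\|\le C\sqrt n\|M\|$ whenever the columns of $M$ lie in a tensor product of subspaces of dimensions at most $2r_j^{(k)}$.

(ii) $\|\hat T_k-T_k\|\le C\sqrt n$, for all warm starts satisfying Assumption 2 and also for least-squares loadings.

*Proof.* We drop $k$, and write $\mathcal T$ and $\mathcal E$ for the signal and noise tensors. A tensor of bounded multilinear rank is a sum of boundedly many orthogonal rank-one tensors. By (F3) and $\Sigma\preceq I$, the inner products of both $\mathcal Z$ and $\mathcal E$ with any such tensor are at most $C\sqrt n$ times its Frobenius norm. This proves (i). It also bounds the noise in every compressed matrix in Step 1 of Algorithm 1 by $C\sqrt n$.

Suppose that $\operatorname{rank}M\le r$ and $P$ is the leading rank-$r$ left projector of $M+E$. Then
$$
\|P^\perp M\|\le\sigma_{r+1}(M+E)+\|E\|\le2\|E\|.
$$
Each $U_l^\top\hat U_l$, $l\le L$, is square with singular values at least $\sqrt3/2$. The displayed inequality therefore shows that $\hat U_{L+1}$ is within sine distance $C/\sigma\le1/2$ of $[V,W]$.

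Applying the same inequality in mode $j$ gives $\|\mathcal T\times_j(I-\check U_j\check U_j^\top)\|_F\le C\sqrt n$. Summing over the modes gives $\|T(I-\check U\check U^\top)\|_F\le C\sqrt n$. For a least-squares Tucker fit $\mathcal T'$, this last bound follows instead from $\|\mathcal T'-\mathcal T\|_F^2\le2\langle\mathcal E,\mathcal T'-\mathcal T\rangle$.

In both cases $\|\hat T-T\|\le2\|X\check U\check U^\top-T\|\le C\sqrt n$. ∎

**Lemma 2 (The weight program).** Let $\gamma\le1-c_0$, let the $S_k$ be any positive definite matrices, and let $J$ have full column rank. Let $\Pi_A$ project onto the range of $\Psi_A^{1/2}J$.

(a) $\nabla_k\Phi(A)=m_k\big[A_k^{-1/2}\{I-\tau_k(I-\Pi_A)\}A_k^{-1/2}-I\big]$.

(b) $\Phi$ has a unique maximizer $A^\circ$, which lies in $\mathcal B$. For every $A\in\mathcal B$,
$$
\sum_k\|A_k-A_k^\circ\|_F^2\le Cn^{-2}\sum_k\|\nabla_k\Phi(A)\|_F^2 .
$$

(c) $L_A-L_{A'}=(J^\top\Psi_AJ)^{-1}J^\top(\Psi_A-\Psi_{A'})(I-JL_{A'})$.

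*Proof.* The last term of (5) has gradient $m_kA_k^{-1/2}\tau_k(\Pi_A)A_k^{-1/2}$. Also $(m_k-n)I=m_k\{I-\tau_k(I)\}$. This gives (a).

The function $\Phi$ is strictly concave. Its last term grows at most logarithmically in $\max_k\|A_k\|$, so $\Phi\to-\infty$ at infinity and at the boundary of the cone. At the maximizer, (a) gives $A_k^\circ=I-\tau_k(I-\Pi_{A^\circ})$, so $A^\circ\in\mathcal B$. On $\mathcal B$, the terms $(m_k-n)\log\det A_k$ make $\Phi$ strongly concave with modulus at least $c_0n$. This gives (b).

Part (c) follows from $L_AJ=I$ and $J^\top\Psi_{A'}(I-JL_{A'})=0$. ∎

## Appendix C. Useful Results

**(F1)** (Khatri, 1966.) Let $\Sigma\succ0$, and let $F$ have full column rank and column projector $P$. Then
$$
(P^\perp\Sigma P^\perp)^+=\Sigma^{-1}-\Sigma^{-1}F(F^\top\Sigma^{-1}F)^{-1}F^\top\Sigma^{-1}.
$$
Hence, for $A\succ0$,
$$
\min_\Gamma\operatorname{tr}\{A(B-F\Gamma)^\top\Sigma^{-1}(B-F\Gamma)\}=\operatorname{tr}\{AB^\top(P^\perp\Sigma P^\perp)^+B\}.
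$$

**(F2)** (Davidson and Szarek, 2001.) The singular values of an $n\times m$ standard Gaussian matrix, $n\le m$, lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

**(F3)** (Tomioka and Suzuki, 2014.) Consider a standard Gaussian tensor of bounded order with all sides $O(n)$. With probability at least $1-e^{-n}$, its inner product with every unit rank-one tensor is at most $C\sqrt n$.

**(F4)** (Wedin, 1973; Davis and Kahan, 1970.) Let $T$ and $\hat T$ have rank $r$, with $\sigma_r(T)\ge\lambda$ and $\xi=\|\hat T-T\|\le\lambda/2$. Their row projectors, and their column projectors, differ by at most $C\xi/\lambda$. Also $\|\hat T^+-T^+\|\le C\xi/\lambda^2$. For symmetric matrices, a perturbation of norm $\xi$ moves a leading eigenprojector with eigengap $\theta$ by at most $2\xi/\theta$.

**(F5)** (Local asymptotic minimax theorem; van der Vaart, 1998, Chapter 8.) Consider a smooth Gaussian mean model with noise level $\epsilon\to0$ and nonsingular information $\epsilon^{-2}\mathcal J$ at a point. For a smooth functional with derivative $D$ there, the minimax squared error on any neighborhood is at least $(1-o(1))\epsilon^2\operatorname{tr}(D\mathcal J^{-1}D^\top)$.

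**(F6)** If $g$ has independent $N(0,v_i)$ entries and $f$ is in the Gaussian Sobolev space $W^{1,2}$, then $\mathbb Eg_if=v_i\mathbb E\partial_if$ and $\operatorname{Var}f\le\sum_iv_i\mathbb E(\partial_if)^2$.

**(F7)** (Anderson, 1955.) For a centered Gaussian vector $g$, the quantity $\mathbb E[\|g-a\|^2\wedge B]$ is minimized at $a=0$.
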